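\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\calD}{\mathcal D}
\newcommand{\calG}{\mathcal G}
\newcommand{\calK}{\mathcal K}
\newcommand{\calL}{\mathcal L}
\newcommand{\calM}{\mathcal M}
\newcommand{\calN}{\mathcal N}
\newcommand{\calP}{\mathcal P}
\newcommand{\calT}{\mathcal T}
\newcommand{\calX}{\mathcal X}
\newcommand{\Uad}{\mathcal U_{\mathrm{ad}}}
\newcommand{\dt}{\,\mathrm dt}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\linspan}{span}
\newcommand{\FOM}{\texttt{FOM}}
\newcommand{\ROM}{\texttt{ROM}}
\newcommand{\OCP}{\texttt{OCP}}
\newcommand{\POD}{\texttt{POD}}
\newcommand{\FE}{\texttt{FE}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
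\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Near-Optimal Control and State Space Reduction\\ for Linear-Quadratic Parabolic Problems\\ without Full-Order Solves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Galerkin reduction of spatially discretized linear-quadratic parabolic control problems with convex control constraints and coercive operators that are only measurable in time. Given a stable splitting of the state space into $L$ levels, as provided by nested finite element meshes, we construct an adaptive algorithm that never solves the full-order state or adjoint equation. Each step adds the level components of one random time average of the filtered residual. For every $r$, after $O(r\log(1/\varepsilon))$ steps the root-mean-square error is at most a constant times the rank-$r$ {\POD} error of the unknown optimal state and adjoint, plus a relative error $\varepsilon$. Restarts keep the reduced dimension at $O(rL)$. On meshes that are fine relative to $r$, no choice of the Galerkin space avoids the factor $L$ for all targets. The constants are independent of the mesh. For unconstrained problems with comparable control and observation operators, they are also independent of the regularization parameter.
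\end{abstract}

\section{Introduction}\label{sec:intro}

This work concerns Galerkin model order reduction for a single optimal control problem (\OCP)
\begin{subequations}\label{eq:OCP}
\begin{equation}
\min J(y,u):=\int_0^T\tfrac12|C(t)y(t)-y_d(t)|_{\tilde H}^2+\tfrac\beta2|u(t)|_U^2\dt
\end{equation}
subject to $u\in\Uad\subset L^2(0,T;U)$ and
\begin{equation}\label{eq:state}
\partial_ty(t)+A(t)y(t)=Bu(t)\quad\text{in }(0,T),\qquad y(0)=y_0 .
\end{equation}
\end{subequations}
The full-order model (\FOM) \eqref{eq:state} is a spatially discretized parabolic equation. Both its state space $V$ and the control space $U$ may have very large dimension. We describe the results informally here. The assumptions are stated in Sections~\ref{sec:notation} and~\ref{sec:roms}.

Kartmann and Volkwein \cite{KV25} observed that, without constraints, a reduced state space $W\subset V$ determines a reduced control space which causes no further error. Everything therefore depends on the choice of $W$. The natural benchmark is proper orthogonal decomposition (\POD) of the pair $\bar x$ consisting of the optimal state and the rescaled optimal adjoint. If $\lambda_1\ge\lambda_2\ge\dots$ are its {\POD} eigenvalues, then no reduced-order model (\ROM) of dimension $r$ approximates $\bar x$ with an error below
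\[
\tau_r:=\Big(\sum_{i>r}\lambda_i\Big)^{1/2}.
\]
But $\bar x$ is unknown. The adaptive algorithm of \cite{KV25}, like that of Afanasiev and Hinze \cite{AH01}, therefore solves the {\FOM} at every iterate and accumulates the snapshots. Its convergence theorem uses the maximal {\POD} rank and gives neither a rate nor a bound on the dimension. The experiments in \cite{KV25} nevertheless show small spaces and few iterations, even for small $\beta$, and the authors suggest looking for criteria to discard snapshots. This raises three questions. Can an adaptive method match $\tau_r$ for every given problem? How large must its spaces be? Are {\FOM} solves needed at all?

Our first main result is an algorithm without {\FOM} solves whose iterates $x_k$ satisfy
\begin{equation}\label{eq:intro}
\E\|\bar x-x_k\|^2\le c\,\big(\tau_r^2+e^{-k/(cr)}\|\bar x\|^2\big)\qquad\text{for all }k\text{ and }r .
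\end{equation}
Here $\|\cdot\|$ is an energy norm of $L^2(0,T;V)$ type. The algorithm uses a splitting of $V$ into $L$ levels, where $L\sim\log(1/h)$ for finite element (\FE) spaces of mesh size $h$. Each step averages the filtered residual against white noise in time and adds the $L$ level components of this single vector to the basis. The rank $r$ is not an input. If $r$ is prescribed, restarts keep the dimension at $O(rL)$. For {\FE} spaces, the basis then needs only as much storage as $O(r)$ full-order vectors.

Our second main result is that the factor $L$ is a property of Galerkin projection and not of the algorithm. On sufficiently fine meshes there are targets for which \emph{every} Galerkin space with error $O(\tau_r)$ has dimension at least of order $r\log(1/h)$, even if it is chosen with knowledge of $\bar x$.

A priori {\POD} estimates for \eqref{eq:OCP} go back to Hinze and Volkwein \cite{HV08}. They use snapshots of the optimal solution, including time derivatives. The estimates of \cite{CGS12,Sin14} for evolution equations avoid time derivatives, but involve stronger norms of the {\POD} projections or modes. The lack of optimal snapshots led to optimality system {\POD} \cite{KV08}, to a posteriori certification \cite{TV09}, and to convergence results for basis updates \cite{KM15}. These methods solve the {\FOM} and do not compare the dimension they produce with the optimal rank.

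Full time stepping is avoided by low-rank solvers \cite{SB15,BSS21} and by residual-driven enrichment \cite{Nou10,DS14}, for which we know of no bound like \eqref{eq:intro}. Near-optimal ranks are proved for the adaptive tensor methods of Bachmayr and Dahmen \cite{BD15}, which were extended to parabolic equations in \cite{BF24}. These methods rely on low-rank approximations of the operator and on repeated recompression. In contrast, \eqref{eq:intro} requires no separability or time regularity of $A$, and it covers the nonlinear optimality system of a constrained problem. For smooth, strongly convex matrix problems, greedy enrichment attains rank $O(r\log(1/\varepsilon))$; see \cite{AS21}, which builds on \cite{SGS11}. That argument uses the descent of an energy, which is not available for the optimality system of \eqref{eq:OCP}.

Several of our ingredients are known. Tantardini and Veeser \cite{TV16} showed that quasi-optimality of parabolic Galerkin methods is governed by the stability of the $L^2$ projection in the energy norm. This is why we split the basis into levels. The rescaling and the test functions in Lemma~\ref{lem:mon} follow the elliptic analysis of Gaspoz et al.\ \cite{GKVW20}, and the $\beta$-dependent norm comes from robust preconditioning \cite{SZ07,PSW12}. Gaussian range sampling is standard \cite{HMT11}. Adaptive sampling from the projection error of a known matrix gives recursions similar to ours \cite{DV06,CETW25}. In our setting the projection error is not accessible. The key step is to show that a suitably filtered residual can be sampled in its place.

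Our contributions are the following.
\begin{itemize}
\item On spaces that respect the splitting, the filtered residual bounds the error from above and below, and the {\ROM} is quasi-optimal in a norm without time derivatives (Theorem~\ref{thm:key} and Corollary~\ref{cor:apost}).
\item Algorithm~\ref{alg} satisfies \eqref{eq:intro} and inherits every algebraic {\POD} rate (Theorem~\ref{thm:main} and Corollary~\ref{cor:rate}). Old snapshots can be discarded (Theorem~\ref{thm:restart}). The constants are independent of $\beta$ for unconstrained problems with comparable control and observation operators. In general they grow polynomially in $1/\beta$.
\item The dimension bound is sharp, already for unconstrained problems with distributed observation (Theorem~\ref{thm:lower}).
\item For unconstrained problems with time-analytic data, $\tau_r$ decays root-exponentially (Theorem~\ref{thm:analytic}). For the model problem of \cite{KV25}, the number of steps is therefore polylogarithmic in $1/\varepsilon$, $1/h$ and $1/\beta$ (Corollary~\ref{cor:model}).
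\end{itemize}
Section~\ref{sec:roms} introduces the models and Section~\ref{sec:apost} the error estimator. The algorithm is analyzed in Section~\ref{sec:adaptive}. Section~\ref{sec:lower} contains the lower bound, and Section~\ref{sec:analytic} treats analytic data.

\subsection{Setting and notation}\label{sec:notation}

Let $V\neq\{0\}$ be a finite-dimensional real vector space with two inner products $\langle\cdot,\cdot\rangle_H$ and $\langle\cdot,\cdot\rangle_V$, for example an {\FE} space with the $L^2$ and $H^1$ products. Let $U$ and $\tilde H$ be real separable Hilbert spaces. We identify $V'$ with $V$ through the $H$-product. Adjoints, orthogonal complements and the orthogonal projection $P_W$ onto a subspace $W\subset V$ refer to this product. We write $|\cdot|_{L^2(U)}$ for the norm of $L^2(0,T;U)$, and similarly for other spaces. Operator norms are denoted by $|\cdot|$ and Hilbert--Schmidt norms by $|\cdot|_\HS$.

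Pairs of trajectories belong to
\[
\calX:=L^2(0,T;V)^2=\calT\otimes V,\qquad \calT:=L^2(0,T;\R^2).
\]
We put $\langle x,\tilde x\rangle:=\sum_{i=1}^2\int_0^T\langle x_i,\tilde x_i\rangle_H\dt$. Operators on $\calT$ and operators on $V$ both act on $\calX$, and the two actions commute. We say that $x\in\calX$ has values in $W$ if both components do. Table~\ref{tab} lists further notation.

\begin{table}[ht]
\centering\small
\caption{Notation}\label{tab}
\begin{tabular}{ll}\toprule
Symbol & Meaning\\\midrule
$\gamma$ & $\beta^{-1/2}$\\
$Y_j,\ E_j,\ \mu_j$ & levels, their projections and their weights, see \textbf{(A3)}\\
$\|\cdot\|,\ \|\cdot\|_-$ & energy norm on $\calX$ and its dual norm \eqref{eq:norms}\\
$\bar x,\ x^W$ & full and reduced optimal pairs \eqref{eq:FOM}, \eqref{eq:ROM}\\
$\tau_r$ & rank-$r$ {\POD} error of $\bar x$ \eqref{eq:tau}\\
$[v_1,\dots,v_m]$ & split space generated by $v_1,\dots,v_m$ \eqref{eq:split}\\
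$R^W,\ z^W$ & residual and filtered residual \eqref{eq:res}, \eqref{eq:z}\\\bottomrule
\end{tabular}
\end{table}

\section{Reduced-order models on split spaces}\label{sec:roms}

We first state the assumptions and write the optimality system as a monotone equation. We then introduce the reduced spaces.

\subsection{Full-order model (\FOM)}

The following assumptions are in force throughout. Inequalities involving $t$ hold for almost all $t\in(0,T)$ and all $v,w\in V$.
\begin{itemize}
\item[\textbf{(A1)}] $A\in L^\infty(0,T;\calL(V,V))$, and there are $\eta,\Gamma>0$ with
\[
\langle A(t)v,v\rangle_H\ge\eta|v|_V^2,\qquad\langle A(t)v,w\rangle_H\le\Gamma|v|_V|w|_V .
\]
\item[\textbf{(A2)}] $B\in\calL(U,V)$, $C\in L^\infty(0,T;\calL(V,\tilde H))$, $y_d\in L^2(0,T;\tilde H)$, $y_0\in V$ and $\beta>0$. The set $\Uad$ is nonempty, closed and convex. With $\gamma:=\beta^{-1/2}$ and a constant $c_0\ge1$, we are in one of two cases, each of which fixes a norm $|\cdot|_*$.
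\begin{itemize}
\item[\textbf{(G)}] \emph{General case:} $|B^*v|_U\le c_0|v|_V$ and $|C(t)v|_{\tilde H}\le c_0|v|_V$. We set $|v|_*:=|v|_V$.
\item[\textbf{(B)}] \emph{Balanced case:} $\Uad=L^2(0,T;U)$ and $c_0^{-1}|B^*v|_U\le|C(t)v|_{\tilde H}\le c_0|B^*v|_U$. We set $|v|_*^2:=|v|_V^2+\gamma|B^*v|_U^2$.
\end{itemize}
\item[\textbf{(A3)}] We are given an $H$-orthogonal splitting $V=Y_1\oplus\dots\oplus Y_L$ with projections $E_j:=P_{Y_j}$, weights $0<\mu_1\le\dots\le\mu_L$ and a constant $c_S\ge1$ such that
\[
c_S^{-1}|v|_*\le|v|_\mu\le c_S|v|_*,\qquad\text{where }|v|_\mu^2:=\sum_{j=1}^L\mu_j|E_jv|_H^2 .
\]
\end{itemize}
Case \textbf{(G)} contains every conforming spatial discretization of the problems in \cite{KV25}. Case \textbf{(B)} contains the numerical example of that paper.

We call a constant \emph{admissible} if it depends only on $\eta,\Gamma,c_0,c_S$ and, in case \textbf{(G)}, on $\beta$. Admissible constants are thus independent of $\dim V$, $L$, $T$, $y_0$, $y_d$ and $\Uad$.

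\begin{remark}[Splittings]\label{rem:FE}
A splitting with $c_S\le2$ always exists. It is obtained by grouping the eigenvalues of the $*$-product relative to the $H$-product into intervals of ratio $4$. This gives $L\le1+\log_4\Lambda$, where $\Lambda$ is the ratio of the extreme eigenvalues.

For computations, let $S_1\subset\dots\subset S_L=V$ be piecewise linear {\FE} spaces on uniformly refined meshes of size $h_j=2^{1-j}h_1$. Put $S_0:=\{0\}$ and $Y_j:=S_j\cap S_{j-1}^\perp$. Then $|v|_{H^1}^2$ is equivalent to $\sum_jh_j^{-2}|E_jv|_{L^2}^2$, uniformly in $L$; see \cite{BY93,Osw94}. Hence \textbf{(A3)} holds with $\mu_j=h_j^{-2}$ in case \textbf{(G)}. In case \textbf{(B)} with $|B^*v|_U=|v|_H$, it holds with $\mu_j=h_j^{-2}+\gamma$, and $c_S$ is independent of $\beta$. Applying $E_j$ requires only grid transfers and solves with mass matrices.
\end{remark}

With $A_\mu:=\sum_j\mu_jE_j$, we equip $\calX$ with
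\begin{equation}\label{eq:norms}
\langle x,\tilde x\rangle_\mu:=\langle A_\mu x,\tilde x\rangle,\qquad\|x\|^2:=\langle x,x\rangle_\mu,\qquad\|x\|_-^2:=\langle A_\mu^{-1}x,x\rangle .
\end{equation}
Problem \eqref{eq:OCP} has a unique solution $(\bar y,\bar u)$; see \cite[Chapter~1]{HPUU09}. Let $\bar p$ be its adjoint state, and put $\bar q:=\gamma\bar p$ and $\bar x:=(\bar y,\bar q)$. If $\calP$ denotes the metric projection onto $\Uad$, then $\bar u=\calP(-\gamma B^*\bar q)$ and
\begin{equation}\label{eq:FOM}
\calD\bar x+\calG(\bar x)=0,\qquad\bar y(0)=y_0,\quad\bar q(T)=0 .
\end{equation}
Here, for $x=(y,q)$,
\[
\calD x:=(\partial_ty,-\partial_tq),\qquad
\calG(x):=\big(Ay-B\calP(-\gamma B^*q),\ A^*q-\gamma C^*(Cy-y_d)\big).
\]
Our benchmark is
\begin{equation}\label{eq:tau}
\tau_r:=\min\big\{\|\bar x-x\|:\ x\in\calX\text{ has values in a subspace of dimension at most }r\big\}.
\end{equation}
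Thus $\tau_r^2=\sum_{i>r}\lambda_i$, where the $\lambda_i$ are the {\POD} eigenvalues of $\{\bar y,\bar q\}$ for the norm $|\cdot|_\mu$; see \cite{GV17}. Using $|\cdot|_*$ instead changes $\tau_r$ by a factor of at most $c_S$.

For $\vartheta\ge0$, let $\Theta$ be the invertible $2\times2$ matrix given by $\Theta(e_1,e_2):=(e_1+\vartheta e_2,\ e_2-\vartheta e_1)$.

\begin{lemma}[Monotonicity]\label{lem:mon}
There are admissible constants $\vartheta,\alpha,c_G>0$ such that, for all $x,\tilde x\in\calX$, the differences $e:=x-\tilde x$ and $g:=\calG(x)-\calG(\tilde x)$ satisfy
\begin{equation}\label{eq:mon}
\langle g,\Theta e\rangle\ge\alpha\|e\|^2,\qquad\|g\|_-\le c_G\|e\| .
\end{equation}
\end{lemma}

\begin{proof}
In this proof, unmarked norms and products of controls and observations are those of $L^2(0,T;U)$ and $L^2(0,T;\tilde H)$. Let $w:=\calP(-\gamma B^*q)-\calP(-\gamma B^*\tilde q)$. Then $g=(Ae_1-Bw,\ A^*e_2-\gamma C^*Ce_1)$. Since $\calP$ is firmly nonexpansive,
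\[
-\langle w,B^*e_2\rangle\ge\gamma^{-1}|w|^2,\qquad|w|\le\gamma|B^*e_2| .
\]
The two mixed terms with $A$ cancel in $\langle g,\Theta e\rangle$. With Young's inequality we obtain
\begin{align*}
\langle g,\Theta e\rangle
&\ge\eta|e|_{L^2(V)^2}^2+\vartheta\big(\gamma^{-1}|w|^2+\gamma|Ce_1|^2\big)-|w||B^*e_1|-\gamma|Ce_1||Ce_2|\\
&\ge\eta|e|_{L^2(V)^2}^2+\frac\vartheta2\big(\gamma^{-1}|w|^2+\gamma|Ce_1|^2\big)-\frac\gamma{2\vartheta}\big(|B^*e_1|^2+|Ce_2|^2\big).
\end{align*}
In case \textbf{(G)} take $\vartheta:=\gamma c_0^2/\eta$. The right-hand side is then at least $\frac\eta2|e|_{L^2(V)^2}^2$. Hence \eqref{eq:mon} holds with $\alpha=\eta/(2c_S^2)$ and $c_G=c_S^2(\Gamma+\gamma c_0^2)$.

In case \textbf{(B)} we have $w=-\gamma B^*e_2$. For $\vartheta:=2c_0^2$ the right-hand side is at least
\[
\eta|e|_{L^2(V)^2}^2+\tfrac34\gamma\big(|B^*e_1|^2+|B^*e_2|^2\big).
\]
Hence \eqref{eq:mon} holds with $\alpha=\min\{\eta,3/4\}/c_S^2$ and $c_G=c_S^2(\Gamma+c_0^2)$.
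\end{proof}

\subsection{Reduced-order model (\ROM)}

For a subspace $W\subset V$, the reduced {\OCP} minimizes $J$ over $u\in\Uad$ and $y\in H^1(0,T;W)$ subject to
\[
\partial_ty+P_WAy=P_WBu,\qquad y(0)=P_Wy_0 .
\]
Its unique optimal control is $u^W=\calP(-\gamma B^*q^W)$, where $x^W=(y^W,q^W)$ has values in $W$ and solves
\begin{equation}\label{eq:ROM}
\calD x^W+P_W\calG(x^W)=0,\qquad y^W(0)=P_Wy_0,\quad q^W(T)=0 .
\end{equation}
Without constraints, the minimization can be restricted to controls with values in $B^*W$ \cite[Lemma~3]{KV25}. Every bound on $\dim W$ below then also bounds the reduced control space. With constraints, the control is treated by variational discretization \cite{Hin05}.

The error in $x^W$ bounds the error in the control, because $|\bar u-u^W|_{L^2(U)}\le\gamma|B^*(\bar q-q^W)|_{L^2(U)}$. In case \textbf{(G)} the right-hand side is at most $\gamma c_0c_S\|\bar x-x^W\|$. In case \textbf{(B)} we get
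\begin{equation}\label{eq:control}
c_0^{-2}|C(\bar y-y^W)|_{L^2(\tilde H)}^2+\beta|\bar u-u^W|_{L^2(U)}^2\le c_S^2\gamma^{-1}\|\bar x-x^W\|^2 .
\end{equation}

We call $W$ a \emph{split space} if $E_jW\subset W$ for all $j$. The smallest split space containing $v_1,\dots,v_m$ is
\begin{equation}\label{eq:split}
[v_1,\dots,v_m]:=\linspan\{E_jv_i:\ 1\le j\le L,\ 1\le i\le m\},
\end{equation}
and its dimension is at most $mL$. If $W$ is split, then $P_W$ commutes with every $E_j$ and is therefore also orthogonal for $|\cdot|_\mu$. In that case
\[
\delta(W):=\|(I-P_W)\bar x\|
\]
is the distance from $\bar x$ to the pairs with values in $W$.

\section{A posteriori error estimation}\label{sec:apost}

The residual of the reduced solution is
\begin{equation}\label{eq:res}
R^W:=-\calD x^W-\calG(x^W)=-(I-P_W)\calG(x^W).
\end{equation}
It contains the time derivative of the error, so $\|R^W\|_-$ is not controlled by $\|\bar x-x^W\|$. We therefore define the \emph{filtered residual} $z^W$ by
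\begin{equation}\label{eq:z}
\calD z^W+A_\mu z^W=R^W,\qquad z_1^W(0)=0,\quad z_2^W(T)=0 .
\end{equation}
On level $j$ this is a convolution with the scalar kernel $e^{-\mu_jt}$, forward in time for the first component and backward for the second.

The next theorem shows that $z^W$ has the size of the error. It also shows that $z^W$ is correlated with the projection error, up to operators that act only in time on each level. Such operators create no new spatial directions, so the algorithm will not need to know them.

\begin{theorem}[Correlation of residual and projection error]\label{thm:key}
There are admissible constants $\kappa_1,\kappa_2\ge1$ and operators $\calM_j\in\calL(\calT,\calT)$ with $|\calM_j|\le\kappa_1$ such that the following holds. If $W$ is a split space with $y_0\in W$, then $z^W$ has values in $W^\perp$, and
\begin{align}
\|z^W\|&\le\kappa_2\|\bar x-x^W\|,\label{eq:eff}\\
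\|\bar x-x^W\|^2&\le\sum_{j=1}^L\mu_j\big\langle\calM_jE_jz^W,\ E_j(I-P_W)\bar x\big\rangle .\label{eq:corr}
\end{align}
\end{theorem}

\begin{proof}
\emph{Step 1: operators in time.} Let $\calT_0:=\{\phi\in H^1(0,T;\R^2):\phi_1(0)=0,\ \phi_2(T)=0\}$. Then $\calD:\calT_0\to\calT$ is bijective and $\calD^{-1}$ is compact on $\calT$. For $\phi\in\calT_0$ the product $\phi_1\phi_2$ vanishes at both end points, so
\begin{equation}\label{eq:accr}
\langle\calD\phi,\Theta\phi\rangle_\calT=\langle\calD\phi,\phi\rangle_\calT=\tfrac12\phi_1(T)^2+\tfrac12\phi_2(0)^2\ge0 .
\end{equation}
Thus the bounded operators $\calD^{-1}$ and $(\Theta^\top\calD)^{-1}$ have nonnegative quadratic forms.

If $\calK\in\calL(\calT,\calT)$ has a nonnegative quadratic form, then $\calN:=(I+\calK)^{-1}$ exists by the Lax--Milgram lemma, and
\begin{equation}\label{eq:resolv}
I-\calN=\calN\calK,\qquad|\calN|\le1,\qquad|I-\calN|\le1,\qquad\langle\calN\phi,\phi\rangle_\calT\ge|\calN^*\phi|_\calT^2 .
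\end{equation}
Indeed, $\phi=\calN\phi+\calK\calN\phi$ gives $\langle\calN\phi,\phi\rangle_\calT\ge|\calN\phi|_\calT^2$, which implies both norm bounds. The same argument for $\calK^*$ gives the last inequality.

\emph{Step 2: proof of \eqref{eq:eff}.} Write $z:=z^W$, $e:=\bar x-x^W$ and $g:=\calG(\bar x)-\calG(x^W)$. We have $P_WR^W=0$, and $P_W$ commutes with $A_\mu$. Applying $P_W$ to \eqref{eq:z} therefore gives $P_Wz=0$.

Since $y_0\in W$, both $e$ and $z$ belong to $\calT_0\otimes V$. By \eqref{eq:FOM} we have $R^W=\calD e+g$. With the abbreviations $z^j:=E_jz$, $e^j:=E_je$ and $g^j:=E_jg$, this yields
\begin{equation}\label{eq:level}
\calD z^j+\mu_jz^j=\calD e^j+g^j .
\end{equation}
For $\calN=(I+\mu_j\calD^{-1})^{-1}$ we obtain $z^j=\calN e^j+\mu_j^{-1}(I-\calN)g^j$. By \eqref{eq:resolv} and \eqref{eq:mon},
\[
\|z\|\le\|e\|+\|g\|_-\le\kappa_2\|e\|,\qquad\kappa_2:=1+c_G .
\]

\emph{Step 3: proof of \eqref{eq:corr}.} Put
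\[
s:=\frac{|\Theta|^2c_G^2}{2\alpha},\qquad\calN_j:=\big(I+s\mu_j(\Theta^\top\calD)^{-1}\big)^{-1},\qquad\calM_j:=\frac2\alpha\big(s\calN_j+(I-\calN_j)\Theta^\top\big).
\]
Then $|\calM_j|\le\kappa_1:=\max\{1,2(s+|\Theta|)/\alpha\}$. By \eqref{eq:resolv} we have $(I-\calN_j)\Theta^\top\calD=s\mu_j\calN_j$ on $\calT_0$. Applying $(I-\calN_j)\Theta^\top$ to \eqref{eq:level} thus gives
\[
\tfrac\alpha2\mu_j\calM_jz^j=s\mu_j\calN_je^j+(I-\calN_j)\Theta^\top g^j .
\]
We test with $e^j$, sum over $j$ and set $\hat e:=\sum_j\calN_j^*e^j$. By \eqref{eq:resolv}, \eqref{eq:mon} and the choice of $s$,
\begin{align*}
\frac\alpha2\sum_j\mu_j\langle\calM_jz^j,e^j\rangle
&\ge s\|\hat e\|^2+\langle g,\Theta e\rangle-\langle g,\Theta\hat e\rangle\\
&\ge s\|\hat e\|^2+\alpha\|e\|^2-|\Theta|c_G\|e\|\|\hat e\|\ \ge\ \frac\alpha2\|e\|^2 .
\end{align*}
Finally, $\calM_jz^j$ has values in $W^\perp$. We may therefore replace $e^j$ on the left by $(I-P_W)e^j=E_j(I-P_W)\bar x$.
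\end{proof}

From now on we write $\kappa:=\kappa_1\kappa_2$. This constant is independent of $\beta$ in case \textbf{(B)} and bounded by a polynomial in $1/\beta$ in case \textbf{(G)}. We have not tried to optimize it.

\begin{corollary}[Two-sided bound and quasi-optimality]\label{cor:apost}
For every split space $W$ with $y_0\in W$,
\[
\kappa_2^{-1}\|z^W\|\le\|\bar x-x^W\|\le\kappa_1\|z^W\|,\qquad\delta(W)\le\|\bar x-x^W\|\le\kappa\,\delta(W).
\]
\end{corollary}

\begin{proof}
Inequality \eqref{eq:corr} implies $\|\bar x-x^W\|^2\le\kappa_1\|z^W\|\,\delta(W)$. Combine this with $\delta(W)\le\|\bar x-x^W\|$ and with \eqref{eq:eff}.
\end{proof}

\section{Adaptive state and control reduction from residual samples}\label{sec:adaptive}

By Corollary~\ref{cor:apost}, it suffices to make $\delta(W)$ small. Unlike the Galerkin error, this quantity cannot increase when the split space $W$ is enlarged.

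\subsection{Construction of the reduced spaces}

Let $w_1,w_2$ be independent scalar Brownian motions. A \emph{residual sample} for $W$ is the random vector
\begin{equation}\label{eq:sample}
v:=\int_0^Tz_1^W(t)\,\mathrm dw_1(t)+\int_0^Tz_2^W(t)\,\mathrm dw_2(t)\in V .
\end{equation}
It is centered and Gaussian, and $\E|v|_\mu^2=\|z^W\|^2$. Each sample therefore also gives an unbiased estimate of the squared error estimator. The trajectory $z^W$ need not be formed, because exchanging the integrals gives
\begin{equation}\label{eq:OU}
E_jv=E_j\int_0^T\xi_{j,1}(t)R_1^W(t)+\xi_{j,2}(t)R_2^W(t)\dt
\end{equation}
with the scalar weights
\[
\xi_{j,1}(t):=\int_t^Te^{-\mu_j(s-t)}\,\mathrm dw_1(s),\qquad\xi_{j,2}(t):=\int_0^te^{-\mu_j(t-s)}\,\mathrm dw_2(s).
\]

We need an elementary fact about Gaussian vectors.

\begin{lemma}\label{lem:gauss}
Let $v$ be a centered Gaussian vector in a Euclidean space with covariance $\Sigma\ne0$, and let $X$ be symmetric and nonnegative. Then
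\[
\E\frac{\langle Xv,v\rangle}{|v|^2}\ge\frac{\tr(X\Sigma)}{3\tr\Sigma}.
\]
\end{lemma}

\begin{proof}
The formula for fourth moments and $\Sigma^2\le(\tr\Sigma)\Sigma$ give
\[
\E\big[\langle Xv,v\rangle|v|^2\big]=\tr(X\Sigma)\tr\Sigma+2\tr(X\Sigma^2)\le3\tr(X\Sigma)\tr\Sigma .
\]
Since $v\neq0$ almost surely, the claim follows from the Cauchy--Schwarz inequality
\[
\tr(X\Sigma)^2=\big(\E\langle Xv,v\rangle\big)^2\le\E\frac{\langle Xv,v\rangle}{|v|^2}\cdot\E\big[\langle Xv,v\rangle|v|^2\big].\qedhere
\]
\end{proof}

The next lemma quantifies the gain from one sample. The gain does not depend on the dimension of the current space.

\begin{lemma}[Gain of one sample]\label{lem:step}
Let $W$ be a split space with $y_0\in W$, let $v$ be a residual sample for $W$, and put $W_+:=W+[v]$. Then, for every $r\ge1$,
\[
\E\,\delta(W_+)^2\le\delta(W)^2-\frac{\delta(W)^2-2\kappa^2\tau_r^2}{6\kappa^2r}.
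\]
\end{lemma}

\begin{proof}
With $x\in\calX$ we associate the operator
\[
\mathsf K_x:\calT\to V,\qquad\mathsf K_x\phi:=\int_0^T\phi_1x_1+\phi_2x_2\dt .
\]
For the $H$-product on $V$ we have $\langle x,\tilde x\rangle=\tr(\mathsf K_{\tilde x}^*\mathsf K_x)$. Moreover, $\mathsf K_{\calM x}=\mathsf K_x\calM^*$ for $\calM\in\calL(\calT,\calT)$. Write $z:=z^W$ and
\[
\mathsf Z_j:=E_j\mathsf K_z,\qquad\mathsf D_j:=E_j(I-P_W)\mathsf K_{\bar x}.
\]
All sums below run over the levels with $\mathsf Z_j\ne0$. The other levels contribute neither to $v$ nor to \eqref{eq:corr}.

The vector $v^j:=E_jv$ is Gaussian with covariance $\mathsf Z_j\mathsf Z_j^*$. By Theorem~\ref{thm:key} it lies in $Y_j\cap W^\perp$. Pythagoras' theorem and Lemma~\ref{lem:gauss} with $X=\mathsf D_j\mathsf D_j^*$ give
\begin{equation}\label{eq:gain}
\Delta:=\delta(W)^2-\E\,\delta(W_+)^2=\sum_j\mu_j\,\E\frac{|\mathsf D_j^*v^j|_\calT^2}{|v^j|_H^2}\ge\frac13\sum_j\mu_j\frac{|\mathsf D_j^*\mathsf Z_j|_\HS^2}{|\mathsf Z_j|_\HS^2}.
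\end{equation}

Let $\Pi$ be the orthogonal projection in $\calT$ onto $r$ leading right singular vectors of $\mathsf K_{\bar x}:\calT\to(V,|\cdot|_\mu)$. Then $|\Pi|_\HS\le\sqrt r$, and the Eckart--Young theorem gives
\begin{equation}\label{eq:tail}
\sum_j\mu_j|\mathsf D_j(I-\Pi)|_\HS^2\le\|(I-\Pi)\bar x\|^2=\tau_r^2 .
\end{equation}
In this notation, \eqref{eq:corr} reads $\|\bar x-x^W\|^2\le\sum_j\mu_j\tr(\mathsf D_j^*\mathsf Z_j\calM_j^*)$. We insert $\mathsf D_j=\mathsf D_j(I-\Pi)+\mathsf D_j\Pi$ and obtain
\[
\|\bar x-x^W\|^2\le\kappa_1\sum_j\mu_j\Big(|\mathsf D_j(I-\Pi)|_\HS|\mathsf Z_j|_\HS+\sqrt r\,|\mathsf D_j^*\mathsf Z_j|_\HS\Big).
\]
Since $\sum_j\mu_j|\mathsf Z_j|_\HS^2=\|z\|^2$, the Cauchy--Schwarz inequality together with \eqref{eq:gain} and \eqref{eq:tail} yields
\[
\|\bar x-x^W\|^2\le\kappa_1\|z\|\big(\tau_r+\sqrt{3r\Delta}\big).
\]
By \eqref{eq:eff} we conclude that $\delta(W)\le\|\bar x-x^W\|\le\kappa(\tau_r+\sqrt{3r\Delta})$. Hence $\delta(W)^2\le2\kappa^2\tau_r^2+6\kappa^2r\Delta$, which is the claim.
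\end{proof}

\subsection{Convergence analysis}

Algorithm~\ref{alg} repeats three operations: it solves the reduced {\OCP}, draws one sample and extends the space. It needs no snapshots, no initial control and no {\POD} tolerance. We assume that the reduced problems are solved exactly. Corollary~\ref{cor:apost} provides a stopping test, which we omit from the analysis.

\begin{algorithm}[ht]
\caption{(Adaptive optimization by residual sampling)}\label{alg}
\begin{algorithmic}[1]
\Require Projections $E_j$ and weights $\mu_j$ from \textbf{(A3)}
\State Set $W_0:=[y_0]$;
\For{$k=0,1,2,\dots$}
\State Solve the reduced {\OCP} on $W_k$ for $u_k:=u^{W_k}$ and $x_k:=x^{W_k}$;
\State Draw a residual sample $v_k$ for $W_k$ by \eqref{eq:OU}, with new independent Brownian motions;
\State Set $W_{k+1}:=W_k+\linspan\{E_1v_k,\dots,E_Lv_k\}$;
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Near-optimality of Algorithm~\ref{alg}]\label{thm:main}
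Let \textbf{\em(A1)}--\textbf{\em(A3)} hold. For all $k\ge0$ and $r\ge1$ we have $\dim W_k\le(k+1)L$ and
\begin{equation}\label{eq:main}
\E\|\bar x-x_k\|^2\le2\kappa^4\tau_r^2+\kappa^2\exp\Big(-\frac k{6\kappa^2r}\Big)\|\bar x\|^2 .
\end{equation}
The constant $\kappa$ is admissible. In particular, it is independent of $\beta$ in case \textbf{\em(B)}.
\end{theorem}

\begin{proof}
The space $W_k=[y_0,v_0,\dots,v_{k-1}]$ is split and contains $y_0$. Let $a_k:=\E\,\delta(W_k)^2$. Applying Lemma~\ref{lem:step} conditionally on $W_k$ gives
\[
a_{k+1}-2\kappa^2\tau_r^2\le\Big(1-\frac1{6\kappa^2r}\Big)\big(a_k-2\kappa^2\tau_r^2\big).
\]
Consequently,
\begin{equation}\label{eq:rec}
a_{k+m}\le2\kappa^2\tau_r^2+\exp\Big(-\frac m{6\kappa^2r}\Big)a_k\qquad(k,m\ge0,\ r\ge1).
\end{equation}
Now use $a_0\le\|\bar x\|^2$ and Corollary~\ref{cor:apost}.
\end{proof}

For algebraic decay, no logarithm is lost in the number of samples.

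\begin{corollary}[Algebraic rates]\label{cor:rate}
Suppose that $\tau_r\le M(1+r)^{-\sigma}$ for all $r\ge0$ and some $\sigma>0$. Then
\[
\E\|\bar x-x_k\|^2\le cM^2(1+k)^{-2\sigma}\qquad\text{for all }k\ge0,
\]
where $c$ depends only on $\kappa$ and $\sigma$.
\end{corollary}

\begin{proof}
Choose an integer $b$ with $e^{-b/(6\kappa^2)}\le\frac124^{-\sigma}$, and set $k_i:=b2^i$. Inequality \eqref{eq:rec} with $k=m=k_i$ and $r=2^i$ gives
\[
4^{\sigma(i+1)}a_{k_{i+1}}\le2\kappa^24^\sigma M^2+\tfrac12\,4^{\sigma i}a_{k_i}.
\]
The sequence $(a_k)$ is nonincreasing and $a_0\le\tau_0^2\le M^2$. Hence $4^{\sigma i}a_{k_i}\le4\kappa^24^\sigma M^2$ for all $i$. The claim follows from monotonicity and Corollary~\ref{cor:apost}.
\end{proof}

We next discard old samples. Fix a rank $r\ge1$ and a cycle length $m$. The first cycle consists of $m$ enrichments starting from $[y_0]$. Let $x^{(\ell)}$ be the reduced solution on the last space of cycle $\ell$, and let $\psi_1,\dots,\psi_r$ be its leading {\POD} modes for $|\cdot|_\mu$. Missing modes are replaced by zero. Cycle $\ell+1$ consists of $m$ enrichments starting from
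\[
W^{(\ell)}:=[y_0,\psi_1,\dots,\psi_r].
\]
This {\POD} involves only the reduced solution.

\begin{theorem}[Bounded memory]\label{thm:restart}
Let \textbf{\em(A1)}--\textbf{\em(A3)} hold and let $m\ge6\kappa^2r\ln(16\kappa^2)$. All spaces of the restarted algorithm have dimension at most $(m+r+1)L$, and
\[
\E\|\bar x-x^{(\ell)}\|^2\le5\kappa^4\tau_r^2+2^{-\ell}\|\bar x\|^2\qquad(\ell\ge1).
\]
The compressed space $W^{(\ell)}$ has dimension at most $(r+1)L$ and satisfies
\[
\E\big\|\bar x-x^{W^{(\ell)}}\big\|^2\le42\kappa^6\tau_r^2+8\kappa^22^{-\ell}\|\bar x\|^2 .
\]
\end{theorem}

\begin{proof}
The dimension bounds follow from \eqref{eq:split}. Let $b_\ell:=\E\|\bar x-x^{(\ell)}\|^2$. The rank-$r$ {\POD} error of $x^{(\ell)}$ is at most $\|\bar x-x^{(\ell)}\|+\tau_r$. Therefore $\delta(W^{(\ell)})\le2\|\bar x-x^{(\ell)}\|+\tau_r$, and
\begin{equation}\label{eq:prune}
\E\,\delta(W^{(\ell)})^2\le8b_\ell+2\tau_r^2 .
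\end{equation}
Inequality \eqref{eq:rec} holds for any initial split space containing $y_0$. Corollary~\ref{cor:apost} and the choice of $m$ thus give
\[
b_1\le2\kappa^4\tau_r^2+\tfrac1{16}\|\bar x\|^2,\qquad b_{\ell+1}\le2\kappa^4\tau_r^2+\tfrac1{16}\big(8b_\ell+2\tau_r^2\big).
\]
The first estimate follows by induction. The second follows from the first, \eqref{eq:prune} and Corollary~\ref{cor:apost}.
\end{proof}

\begin{remark}[Cost]
No linear system involving $A(t)$ is solved on $V$. For the {\FE} splitting of Remark~\ref{rem:FE}, a basis vector of level $j$ is stored on mesh $j$. The whole basis of $W_k$ therefore consists of $O((k+1)\dim V)$ numbers, without a factor $L$.

Suppose that there are no constraints, and that $A$, $C^*C$ and $C^*y_d$ are linear combinations of a bounded number of fixed terms with time-dependent scalar coefficients. Then the time integrals in \eqref{eq:OU} can be taken in reduced coordinates. Apart from reduced computations, one step needs $O(L)$ applications of the fixed operators, of the $E_j$, and of the basis matrix or its transpose. This number is independent of the time resolution. Without such a structure, Theorems~\ref{thm:main} and~\ref{thm:restart} still hold, but the assembly, the residual and the projection $\calP$ involve full-dimensional quantities at every time.
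\end{remark}

\begin{remark}[Time discretization]
Apart from the invertibility of $\calD$, Sections~\ref{sec:apost} and~\ref{sec:adaptive} use only that the two quadratic forms in \eqref{eq:accr} are nonnegative. This remains true for $\operatorname{diag}(D,D^\top)$, where $D$ is the backward difference matrix on a uniform grid. The results therefore hold with the same constants for the implicit Euler scheme and its discrete adjoint. The sample \eqref{eq:sample} is then a finite sum with independent Gaussian coefficients.
\end{remark}

\begin{remark}[Semilinear problems]
The same two sections use \eqref{eq:mon} only for $x=\bar x$. Suppose that $U=\tilde H=L^2(\Omega)$ and that $B^*=C$ is the inclusion, so that \textbf{(B)} holds. Add a term $\varphi(y)$ with $\varphi\in C^2(\R)$ and $|\varphi'|,|\varphi''|\le c_\varphi$ to the state equation. Then $g$ changes by the $L^2$ projection of $(\varphi(\bar y)-\varphi(\tilde y),\ \varphi'(\bar y)\bar q-\varphi'(\tilde y)\tilde q)$. The norm $\|\cdot\|_-$ of this change is at most
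\[
c_S^2c_\varphi\gamma^{-1}\big(1+|\bar q|_{L^\infty}\big)\|e\|=c_S^2c_\varphi\big(\sqrt\beta+\beta|\bar u|_{L^\infty}\big)\|e\| .
\]
If the factor in front of $\|e\|$ is at most $\alpha/(2|\Theta|)$, the results persist with modified admissible constants, for any measurable choice of reduced stationary points. General nonconvex problems are not covered.
\end{remark}

\section{Sharpness of the dimension bound}\label{sec:lower}

Theorem~\ref{thm:restart} reaches the error $O(\tau_r)$ with dimension $(r+1)L$. We now show that this order cannot be improved. The competing spaces are arbitrary: they need not be split, and they may depend on $\bar x$.

\begin{theorem}[Lower bound for all Galerkin spaces]\label{thm:lower}
Let \textbf{\em(A1)}--\textbf{\em(A3)} hold with $\Uad=L^2(0,T;U)$ and $y_0=0$. Let $C$ be independent of time with $C^*C=I$. Let $r\ge1$, $n\ge2$ and $\rho>1$, and suppose that there are levels $j_1<\dots<j_n$ with
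\[
\dim Y_{j_i}\ge r\quad(1\le i\le n),\qquad\mu_{j_{i+1}}\ge\rho^2\mu_{j_i}\quad(1\le i<n).
\]
Then there is a target $y_d$ such that every subspace $W\subset V$ with $\dim W\le rn/2$ satisfies
\[
\|\bar x-x^W\|^2>\frac{\rho-1}{40}\,\tau_r^2 .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: vectors that are hard to project.} Put $\nu_i:=\mu_{j_i}$. Choose $H$-orthonormal vectors $b_{ik}\in Y_{j_i}$ for $1\le i\le n$ and $1\le k\le r$, and set
\[
a_k:=\sum_{i=1}^n\nu_i^{-1/4}b_{ik},\qquad\omega:=(\rho-1)^{1/2}\nu_1^{-1/4}.
\]
Let $s_1,\dots,s_{r+rn}$ enumerate the vectors $\omega a_k$ and $\nu_i^{-1/2}b_{ik}$. Let $\dim W\le rn/2$ and $Q:=I-P_W$. We claim that
\begin{equation}\label{eq:F}
F:=\sum_l|Qs_l|_\mu^2\ge\frac{\rho-1}{36}\,rn .
\end{equation}
The numbers $Q_{il}^k:=\langle Qb_{lk},b_{ik}\rangle_H$ are symmetric in $i$ and $l$. For $i\ne l$ put $\varrho_{il}:=\max\{\nu_i/\nu_l,\nu_l/\nu_i\}\ge\rho^{2|i-l|}$. Since $|v|_\mu^2\ge\sum_i\nu_i\langle v,b_{ik}\rangle_H^2$ for every $v$ and $k$, we have
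\begin{equation}\label{eq:twobounds}
\sum_k\sum_{i\ne l}\varrho_{il}(Q_{il}^k)^2\le2F,\qquad\omega^2\sum_{i,k}\nu_i\langle Qa_k,b_{ik}\rangle_H^2\le F .
\end{equation}
The definition of $a_k$ gives
\[
Q_{ii}^k=\nu_i^{1/4}\langle Qa_k,b_{ik}\rangle_H-\sum_{l:\,l\ne i}(\nu_i/\nu_l)^{1/4}Q_{il}^k .
\]
We sum over $i$ and $k$. The sum on the left is at least $rn-\tr P_W\ge rn/2$. On the right we use the Cauchy--Schwarz inequality, \eqref{eq:twobounds} and $\sum_{i\ne l}\varrho_{il}^{-1/2}\le2n/(\rho-1)$. This gives
\[
\frac{rn}2\le\Big(\frac{rn\,\nu_1^{-1/2}F}{\omega^2}\Big)^{1/2}+\Big(\frac{2rn}{\rho-1}\cdot2F\Big)^{1/2}=3\Big(\frac{rnF}{\rho-1}\Big)^{1/2},
\]
which proves \eqref{eq:F}.

\emph{Step 2: the target.} For $N\in\mathbb N$ define
\[
\bar q(t):=\sqrt{2/T}\,\sum_l\sin\big((N+l)\pi t/T\big)s_l .
\]
Let $\bar y$ be the state for $\bar u:=-\gamma B^*\bar q$, and put $y_d:=C\big(\bar y-\gamma^{-1}(-\partial_t\bar q+A^*\bar q)\big)$. Then $\bar x=(\bar y,\bar q)$ solves \eqref{eq:FOM} and is therefore the optimal pair.

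As $N\to\infty$, we have $\bar q\rightharpoonup0$ in $L^2(0,T;V)$. Since $\dim V<\infty$, the control-to-state map is compact, so $\bar y\to0$ strongly. The time profiles are orthonormal and $|\nu_i^{-1/2}b_{ik}|_\mu=1$. Using the space $\linspan\{a_1,\dots,a_r\}$ in \eqref{eq:tau}, we find
\begin{equation}\label{eq:limit}
\tau_r^2\le rn+o(1),\qquad\|(I-P_W)\bar x\|^2\ge F .
\end{equation}

\emph{Step 3: the reduced solution approaches $P_W\bar x$.} Write $\calG(x)=Gx-f$, where the linear operator $G$ is independent of $N$. By \eqref{eq:FOM} and \eqref{eq:ROM}, the difference $d:=P_W\bar x-x^W\in\calT_0\otimes W$ satisfies
\[
\calD d+P_WGd=-P_WGQ\bar x .
\]
Let $d_0:=-P_W\calD^{-1}GQ\bar x$. For each fixed $X\in\calL(V,V)$, compactness of $\calD^{-1}$ gives $\calD^{-1}GX\bar x\to0$. This expression is linear in $X$ and $\calL(V,V)$ has finite dimension, so the convergence is uniform on bounded sets of $X$. Hence $\sup_W\|d_0\|\to0$.

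The remainder $d_1:=d-d_0\in\calT_0\otimes W$ solves $\calD d_1+P_WGd_1=-P_WGd_0$. Testing with $\Theta d_1$ and using \eqref{eq:accr} and \eqref{eq:mon} gives $\alpha\|d_1\|\le|\Theta|c_G\|d_0\|$. Thus $\sup_W\|d\|\to0$.

Finally, $\|\bar x-x^W\|\ge\|(I-P_W)\bar x\|-\|d\|$. The theorem follows from \eqref{eq:F} and \eqref{eq:limit} for sufficiently large $N$.
\end{proof}

\begin{remark}
Consider the {\FE} splitting in case \textbf{(G)} with distributed observation, and assume that at least half of the levels have dimension at least $r$. Taking every $i$-th of these levels gives $\rho=2^i$ and $n\ge L/(2i)$. Thus, for every $K>0$ there is $c_K>0$ with the following property. For all large $L$ there is a target for which $\|\bar x-x^W\|\le K\tau_r$ forces
\[
\dim W\ge c_K\,rL .
\]
For fixed $r$, the choice $n=2$ gives $\rho\sim h^{-1}$. For a suitable target, every space of dimension $r$ then misses $\tau_r$ by a factor of order at least $h^{-1/2}$. This includes the {\POD} space of the exact optimal state and adjoint.
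\end{remark}

\section{Time-analytic data}\label{sec:analytic}

\subsection{Decay of the {\POD} error}

The preceding results assume no decay of $\tau_r$. For analytic coefficients, rapid decay is expected in \cite[Remark~15]{KV25}. We give a quantitative bound in which the mesh size and, in the model problem, $\beta$ enter only through a logarithm. Without constraints we have $\calG(x)(t)=G(t)x(t)-f(t)$, where
\[
G(t)=\begin{pmatrix}A(t)&\gamma BB^*\\-\gamma C(t)^*C(t)&A(t)^*\end{pmatrix},\qquad f(t)=\begin{pmatrix}0\\-\gamma C(t)^*y_d(t)\end{pmatrix}.
\]

\begin{theorem}\label{thm:analytic}
Let \textbf{\em(A1)}--\textbf{\em(A3)} hold with $\Uad=L^2(0,T;U)$. Suppose that $G$ and $f$ extend holomorphically to a complex neighborhood $\mathcal O$ of $[0,T]$, and that on $\mathcal O$, in the complexified $H$-norm,
\[
\big|A_\mu^{-1/2}GA_\mu^{-1/2}\big|\le M_G,\qquad\big|A_\mu^{-1/2}f\big|\le M_f .
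\]
Put $M_0:=|y_0|_H+M_f$. There is a constant $c$, depending only on $T$, $\mathcal O$, $M_G$ and admissible constants, such that $\|\bar x\|\le cM_0$ and, for $0<\varepsilon\le\frac12$,
\[
\tau_r\le\varepsilon M_0\qquad\text{whenever}\qquad r\ge c\,\ln\frac1\varepsilon\,\ln\frac{2+\mu_L}\varepsilon .
\]
\end{theorem}

The proof combines Angenent's parameter argument \cite{Ang90} with geometric partitions as in $hp$ time stepping \cite{SS00}. It is given in Appendix~\ref{app}.

\subsection{Model problem}

The example of \cite[Section~5]{KV25} is the heat equation on $\Omega=(0,1)^2$ with natural boundary conditions, reaction coefficient $2+\sin(4\pi t)$, $T=1$ and $y_0=0$. Control and observation are distributed over $\Omega$, and the target is an entire function of $t$ with values in $L^2(\Omega)$. We discretize in space as in Remark~\ref{rem:FE}, with $h:=h_L$ and $\mu_j=h_j^{-2}+\gamma$.

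\begin{corollary}\label{cor:model}
For this problem let $\beta,h\in(0,1]$ and $0<\varepsilon\le\frac12$. With a suitable rank and cycle length, the restarted algorithm computes a reduced optimal state $y$ and control $u$ with
\[
\E\Big(|\bar y-y|_{L^2(H)}^2+\beta|\bar u-u|_{L^2(U)}^2\Big)\le\varepsilon^2
\]
from at most $c\,\ln^2(1/\varepsilon)\,\ln\big(1/(\varepsilon h\beta)\big)$ residual samples. The constant $c$ is independent of $\varepsilon$, $h$ and $\beta$.
\end{corollary}

\begin{proof}
Case \textbf{(B)} holds with $c_0=1$. The hypotheses of Theorem~\ref{thm:analytic} hold on a fixed neighborhood, with $M_G\le c$ and $M_0\le c\gamma^{1/2}$. Apply that theorem with a fixed small multiple of $\varepsilon$ in place of $\varepsilon$, and take the smallest rank $r$ it provides. Then use Theorem~\ref{thm:restart} with the smallest permitted $m$ and $\ell=O(\ln(1/\varepsilon))$ cycles. The factor $\gamma$ in $M_0^2$ cancels in \eqref{eq:control}. The number of samples is $\ell m=O(\ell r)$.
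\end{proof}

\section{Conclusion}\label{sec:conclusion}

For linear-quadratic parabolic control problems with a stable multilevel splitting, the {\POD} accuracy of the unknown optimal state and adjoint can be reached in mean square, up to a constant, without solving the full-order model. It takes $O(r\log(1/\varepsilon))$ residual samples and a Galerkin space of dimension $O(rL)$, and this dimension is sharp in the worst case. The constants are independent of the discretization, and in the balanced case they are also independent of $\beta$. The analysis is theoretical, and we have not tested the method numerically. It remains open whether a bound uniform in $\beta$ holds with control constraints or with different control and observation regions.

\appendix
\section{Proof of Theorem~\ref{thm:analytic}}\label{app}

\begin{proof}
Throughout, $c$ denotes constants with the dependence stated in the theorem. Norms on $V$ are extended to pairs in the usual way.

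\emph{Step 1: stability.} Let $\calD x+Gx=g$ with $x_1(0)=a$ and $x_2(T)=0$. Integration by parts gives
\[
\langle\calD x,\Theta x\rangle=\tfrac12\big(|x_1(T)|_H^2-|a|_H^2+|x_2(0)|_H^2\big)-\vartheta\langle a,x_2(0)\rangle_H\ge-\tfrac12(1+\vartheta^2)|a|_H^2 .
\]
We also have $|x(t)|_H^2\le|a|_H^2+2\|\calD x\|_-\|x\|$. Together with \eqref{eq:mon}, these inequalities yield
\begin{equation}\label{eq:stab}
\|x\|+\max_t|x(t)|_H\le c\,\big(|a|_H+\|g\|_-\big).
\end{equation}
The linear boundary value problem thus has at most one solution. Since $\dim V<\infty$, it is solvable for all data. Estimate \eqref{eq:stab} extends to complex data by taking real and imaginary parts. In particular, $\|\bar x\|+\max_t|\bar x(t)|_H\le cM_0$.

\emph{Step 2: a holomorphic family.} Put
\[
\chi(s):=\frac{Te^s}{1+e^s},\qquad\varphi_\theta(t):=\frac{Tte^\theta}{T-t+te^\theta},
\]
so that $\varphi_\theta(\chi(s))=\chi(s+\theta)$. For real $\theta$, the map $\varphi_\theta$ is a diffeomorphism of $[0,T]$ that fixes the end points. Hence $x_\theta:=\bar x\circ\varphi_\theta$ has the same boundary data as $\bar x$ and solves
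\begin{equation}\label{eq:theta}
\calD x_\theta+Gx_\theta=f_\theta+(G-G_\theta)x_\theta,\qquad G_\theta:=\varphi_\theta'\,G\circ\varphi_\theta,\quad f_\theta:=\varphi_\theta'\,f\circ\varphi_\theta .
\end{equation}
For small complex $\theta$ we have $|\varphi_\theta(t)-t|+|\varphi_\theta'(t)-1|\le c|\theta|$, uniformly in $t$. The maps $\theta\mapsto G_\theta$ and $\theta\mapsto f_\theta$ are therefore holomorphic near zero, and Cauchy's estimate gives
\[
\|(G-G_\theta)x\|_-\le c|\theta|\,\|x\|,\qquad\|f_\theta\|_-\le cM_f .
\]
By \eqref{eq:stab}, equation \eqref{eq:theta} is solved by a Neumann series for $|\theta|<\theta_0$, where $c^{-1}\le\theta_0\le1$. Thus $\theta\mapsto x_\theta$ extends holomorphically to this disc, with $\|x_\theta\|\le cM_0$. Its Taylor coefficients $a_k\in\calX$ are real and satisfy $\|a_k\|\le cM_0\theta_0^{-k}$. Consequently,
\begin{equation}\label{eq:taylor}
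\Big\|x_\theta-\sum_{k<n}\theta^ka_k\Big\|\le cM_02^{-n}\qquad\text{for }|\theta|\le\theta_0/2 .
\end{equation}

\emph{Step 3: approximation.} Define
\[
\Phi(s):=\int_{-\theta_0/2}^{\theta_0/2}\Big|\bar x(\chi(s+\theta))-\sum_{k<n}\theta^ka_k(\chi(s))\Big|_\mu^2\,\mathrm d\theta .
\]
By \eqref{eq:taylor} and Fubini's theorem, $\int_\R\Phi\chi'\,\mathrm ds\le cM_0^24^{-n}$. Partition $\R$ into intervals $I$ of length $\theta_0/2$. In each interval choose $s_I$ with
\[
\Phi(s_I)\int_I\chi'\,\mathrm ds\le\int_I\Phi\chi'\,\mathrm ds .
\]
Since $|(\ln\chi')'|\le1$, we have $\max_I\chi'\le c\int_I\chi'\,\mathrm ds$. Therefore
\[
\int_I\Big|\bar x(\chi(s))-\sum_{k<n}(s-s_I)^ka_k(\chi(s_I))\Big|_\mu^2\chi'(s)\,\mathrm ds\le\Phi(s_I)\max_I\chi'\le c\int_I\Phi\chi'\,\mathrm ds .
\]
Each of these local approximations has values in a subspace of $V$ of dimension at most $2n$.

For $S\ge1$, use the local approximations on the at most $cS$ intervals that meet $[-S,S]$, and use zero elsewhere. The remaining subset of $(0,T)$ has measure at most $2Te^{-S}$, and $|\bar x(t)|_\mu^2\le c\mu_LM_0^2$ by Step~1. Hence
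\[
\tau_r^2\le cM_0^2\big(4^{-n}+\mu_Le^{-S}\big)\qquad\text{for }r\ge cnS .
\]
Choosing $n$ of order $\ln(1/\varepsilon)$ and $S$ of order $\ln((2+\mu_L)/\varepsilon)$ completes the proof.
\end{proof}

\end{document}
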